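# Storing examples is nearly optimal for memory-budgeted online selection among many kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online selection among $K$ kernels by a learner that keeps $M$ bits between rounds. The known lower bounds for this problem assume that the memory holds a buffer of examples. We remove that assumption when there are many kernels. Instances lie in $\{0,1\}^d$, competitors have norm at most one, and the loss is the hinge loss or the absolute loss. Let $T$ be the horizon, and let $B\le T$ be the number of examples that fit in memory. Suppose that $16d^2\le K\le 2^d$ and $C\ln T\ln(eB)\le\ln K\le B$, where $C$ is a universal constant. We construct shift-invariant kernels on which every randomized learner has regret $\Omega\big(T\sqrt{\ln K/(B\ln(eB))}\big)$, even with i.i.d. data and unlimited time. A single shared buffer achieves $O(T\sqrt{\ln K/B})$. For every fixed $\eta>0$, large $T$ and $d\ge T^\eta$, we also prove the lower bound $T^{1-\eta}/\sqrt B$ for Gaussian kernels on feature subsets of constant size. As a byproduct, we obtain the conjectured memory bound for learning parity with noise, up to a logarithm of the inverse bias in both the memory and the exponent of the sample size.

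**Keywords** Online learning · Kernel selection · Memory constraints · Regret lower bounds · Learning parity with noise

## 1 Introduction

In online kernel selection, a learner is given kernels $\kappa_1,\dots,\kappa_K$ with reproducing kernel Hilbert spaces (RKHSs) $\mathcal H_1,\dots,\mathcal H_K$. It must predict the labels of a stream without knowing which kernel suits it. At round $t$ it sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. We measure its regret against the unit balls of all the spaces:

$$
\mathrm{Reg}:=\sum_{t=1}^T\ell(\hat y_t,y_t)-\min_{i\in[K]}\ \min_{\|f\|_{\mathcal H_i}\le1}\ \sum_{t=1}^T\ell(f(x_t),y_t).\tag{1}
$$

Li and Liao (2022) asked how the worst-case regret depends on the memory budget, on $T$ and on $K$. They considered learners that store $B\le T$ examples and predict with a kernel expansion over them. For these learners they proved a lower bound of order $T/\sqrt B$ per unit of competitor norm. They nearly matched it by sharing one buffer among all kernels.

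Two issues remain. The first is that memory holds bits, and a learner need not spend them on examples. An example costs about $d$ bits, while the size of a counter or a random-feature coefficient does not grow with $d$. A bound for buffers does not exclude a much better sketch. The second issue, which Li and Liao noted, is that their lower bound does not depend on $K$.

In this paper we address both issues for large kernel collections. We allow any encoding, any randomization and any amount of computation. We show that $M$ bits are then worth little more than $M/d$ stored examples, and that $\sqrt{\ln K}$ multiplies the memory term of the regret. The difficulty comes entirely from selection: a learner that is told the right kernel in our hard collections needs only $O(\log T)$ bits. Table 1 summarizes the results.

**Table 1** Main results for the hinge and absolute losses, with $B=\min\{T,\lfloor M/(d+1)\rfloor\}$

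| Kernels | Learners | Conditions | Lower bound | Upper bound |
|---|---|---|---|---|
| $K$ shift-invariant kernels | All | $16d^2\le K\le2^d$ and $C\ln T\ln(eB)\le\ln K\le B$ | $T\sqrt{\frac{\ln K}{B\ln(eB)}}$ | $T\sqrt{\frac{\ln K}{B}}$ |
| Gaussian kernels on $s$ of $d$ features | All | $s=s(\eta)$, $T$ large, $d\ge T^\eta$ | $\frac{T^{1-\eta}}{\sqrt B}$ | $T\sqrt{\frac{s\ln d}{B}}$ |
| One Gaussian kernel | Deterministic | $2^{d/2}\ge10T$ | $\frac T{\sqrt B}$ | $\frac T{\sqrt B}$ |

### 1.1 Related work

Hardness results for online kernel learning on a budget were given by Dekel et al. (2008), Zhang et al. (2013) and Li and Liao (2022, 2024). They count stored examples. They therefore do not cover random features (Rahimi and Recht 2007), which have been used both for online kernel learning (Lu et al. 2016) and for learning kernel parameters (Nguyen et al. 2017).

For prediction with $K$ experts against an oblivious adversary, the optimal memory–regret tradeoff is $\sqrt{KT/M}$ up to logarithms (Srinivas et al. 2022; Peng and Rubinstein 2023). In the lower bound, each round supplies $K$ fresh bits. In our problem all $K$ kernels act on the same $d$ bits, and $d$ may be as small as $\log_2K$. This is what makes a shared buffer useful, and it prevents a direct use of that bound.

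The closest work concerns memory–sample tradeoffs. Raz (2016) proved that learning a parity on $d$ bits needs $\Omega(d^2)$ bits or exponentially many samples. Kol et al. (2017) and Garg et al. (2018) extended this to sparse parities and other classes. For noisy labels of bias $\epsilon$, Garg et al. (2021) proved the memory bound $\Omega(d^2/\epsilon)$ and conjectured $\Omega(d^2/\epsilon^2)$. Theirs is the strongest earlier bound we know of. A dependence on $1/\epsilon$ corresponds to a regret of order $T\ln K/B$. To reach $T\sqrt{\ln K/B}$ one needs the conjectured exponent.

Our proof uses three earlier ideas. Low-degree truncation of a likelihood ratio is standard in the study of planted problems (Hopkins 2018). Forbes and Kelley (2018) split each Fourier term of a branching program at its $k$-th variable. Raz (2016) discards linear information that the memory does not determine and takes a union bound over states. The new step is to count the low-degree terms that a memory state can retain, and to use their orthogonality.

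### 1.2 Contributions

- We prove a regret lower bound for every learner with $M$ bits. Under the conditions in the first row of Table 1, it is optimal up to a factor $O(\sqrt{\ln(eB)})$.
- We prove a nearly matching bound for feature selection with Gaussian kernels in dimension at least $T^\eta$. Here $K$ is polynomial in $d$.
- We prove that learning a parity with bias $2^{-d/72}\le\epsilon\le1/4$ needs $\Omega\big(d^2/(\epsilon^2\log(1/\epsilon))\big)$ bits or $2^{\Omega(d/\log(1/\epsilon))}$ samples.

## 2 Problem setup

Let $\mathcal X=\{0,1\}^d$, let labels lie in $\{-1,1\}$, and write $[T]=\{1,\dots,T\}$. The adversary is oblivious.

**Assumption 1** Every kernel satisfies $\kappa_i(x,x)\le1$ on $\mathcal X$. The loss is convex and $1$-Lipschitz in its first argument.

Our lower bounds hold for both the hinge loss $\max\{0,1-y\hat y\}$ and the absolute loss $|\hat y-y|$. For the absolute loss, scaling the labels and the competitor norm by $U$ scales all our regret bounds by $U$.

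**Definition 1 (Memory budget)** A learner with $M$ bits has states $v_t\in\{0,1\}^M$, with $v_0$ fixed, and acts by

$$
\hat y_t=h_t(v_{t-1},x_t),\qquad v_t=F_t(v_{t-1},x_t,y_t).
$$

The maps $h_t$ and $F_t$ are arbitrary. They may depend on the kernels, the loss, the horizon and a random seed, none of which is charged to the budget. The learner is *deterministic* if it uses no seed.

**Definition 2 (Example budget)** The example budget is $B=\min\{T,\lfloor M/(d+1)\rfloor\}$.

We consider two questions.

**Q1** Can a learner with $M$ bits do substantially better than one that stores $B$ examples?

**Q2** How does the regret depend on $K$ when everything kept between rounds is charged?

## 3 Online kernel selection with memory constraints

In this section we give the lower bounds and then an algorithm that nearly attains them. We assume $T\ge2$ and $M\ge d+1$. All proofs are in the Appendix.

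### 3.1 Lower bound

The candidates are shift-invariant kernels of the form

$$
\kappa_a(x,x')=\cos\big(\pi\langle a,x-x'\rangle\big),\qquad a\in\{0,1\}^d.\tag{2}
$$

**Theorem 1** *There are universal constants $C,c>0$ such that the following holds. Let $\ell$ be the hinge loss or the absolute loss, and suppose $\max\{T^C,16d^2\}\le K\le2^d$. Put*

$$
\rho=\max\Big\{1,\frac B{\ln K}\Big\},\qquad \eta=\frac{C\ln T}{\ln K}.
$$

*There are $K$ kernels of the form (2) such that, for every learner with $M$ bits, some i.i.d. distribution of examples gives*

$$
\mathbb E[\mathrm{Reg}]\ \ge\ \frac{c\,T}{\rho^{1/2+\eta}\sqrt{\ln(e\rho)}}.
$$

*In particular, if $C\ln T\ln(eB)\le\ln K\le B$, then*

$$
\mathbb E[\mathrm{Reg}]=\Omega\left(T\sqrt{\frac{\ln K}{B\ln(eB)}}\right).\tag{3}
$$

The first bound also shows that the regret is linear when $B\le\ln K$. For $M\le dT$, the bound (3) is $T\sqrt{d\ln K/M}$ up to the factor $\sqrt{\ln(eB)}$.

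**Remark 1** The LKMBooks algorithm of Li and Liao (2022) pays only an additive term for $K$. It keeps $K$ weights besides its buffer. Theorem 1 shows that, in the range of (3), those weights cannot be compressed into the budget without increasing the regret.

**Remark 2** For the kernels (2), a polynomial lower limit on $K$ is necessary. Both losses are linear on their unit balls, so the problem reduces to $2K$ experts. For at least polylogarithmic memory, the algorithm of Peng and Rubinstein (2023) then has regret $\tilde O(\sqrt T+\sqrt{KT/M})$. Its memory term beats that of a buffer when $K\ll dT$.

### 3.2 Lower bounds for Gaussian kernels

A common selection problem is to decide which features a Gaussian kernel should use. For $I\subseteq[d]$, let

$$
\kappa_I(x,x')=\exp\Big(-\sum_{j\in I}(x_j-x'_j)^2\Big).
$$

**Theorem 2** *Let $\ell$ be the hinge loss or the absolute loss. For every $\eta\in(0,1)$ there are integers $s$ and $T_0$ such that the following holds for all $T\ge T_0$ and $d\ge T^\eta$. Let the candidates be the $\binom ds$ kernels $\kappa_I$ with $|I|=s$. For every learner with $M$ bits, some i.i.d. distribution of examples gives*

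$$
\mathbb E[\mathrm{Reg}]\ge T^{1-\eta}/\sqrt B.
$$

Each of these RKHSs has constant dimension $2^s$. A learner that knows $I$ can run Algorithm 1 below without restarts, using only $2^s$ counters, and obtain regret $O(\sqrt T)$.

For deterministic learners, one kernel already forces the same rate. This complement follows from a simple packing argument.

**Theorem 3** *Let $\ell$ be the hinge loss or the absolute loss, and let $2^{d/2}\ge10T$. For the single Gaussian kernel $\kappa(x,x')=\exp(-\ln(2d)\|x-x'\|_2^2)$, every deterministic learner with $M$ bits has $\mathrm{Reg}\ge T/\sqrt{80B}$ on some sequence.*

### 3.3 A nearly optimal algorithm

The upper bound uses known tools. As in Li and Liao (2022), all kernels share one buffer and one coefficient vector. We store no kernel weights. Instead we predict with the difference of a potential (Rakhlin et al. 2012), built from the hyperbolic cosine of a norm (Pinelis 1994).

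For a list $\mathcal B$ of pairs $(x,\sigma)\in\mathcal X\times\{-1,1\}$, define

$$
\Psi(\mathcal B)=\frac1\lambda\ln\sum_{i=1}^K2\cosh\Big(\lambda\Big\|\sum_{(x,\sigma)\in\mathcal B}\sigma\,\kappa_i(x,\cdot)\Big\|_{\mathcal H_i}\Big),\qquad\lambda=\sqrt{\frac{2\ln(2K)}B}.
$$

**Algorithm 1** Shared buffer with restarts

Start with an empty list $\mathcal B$. At each round $t$:

1. Receive $x_t$. Let $\Psi^{\pm}$ be the value of $\Psi$ after appending $(x_t,\pm1)$ to $\mathcal B$.
2. Predict $\hat y_t=(\Psi^--\Psi^+)/2$.
3. Receive $y_t$ and take a subgradient $g_t$ of $\ell(\cdot,y_t)$ at $\hat y_t$.
4. Draw $\sigma_t\in\{-1,1\}$ with mean $g_t$ and append $(x_t,\sigma_t)$ to $\mathcal B$.
5. If $\mathcal B$ has $B$ entries, empty it.

**Theorem 4** *Under Assumption 1, Algorithm 1 is a learner with $M$ bits. On every sequence it satisfies*

$$
\mathbb E[\mathrm{Reg}]\le2T\sqrt{2\ln(2K)/B}.
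$$

*For the hinge and absolute losses it can be made deterministic.*

Theorems 1 and 4 answer Q1 and Q2 in the range of (3). No use of the memory improves on a buffer by more than a factor $O(\sqrt{\ln(eB)})$ in the worst case. Up to that factor, the optimal regret is $T\sqrt{\ln K/B}$. The running time of Algorithm 1 is proportional to $K$, and we make no claim that it is efficient.

## 4 Learning a noisy parity with memory constraints

This section states the bound behind Theorems 1 and 2.

### 4.1 Correlation bound

Identify $\mathcal X$ with $\mathbb F_2^d$, write $\oplus$ for its addition, and let $\chi_a(x)=(-1)^{\langle a,x\rangle}$. For a distribution $\nu$ on $\mathbb F_2^d$, put

$$
\Lambda(u)=\mathbb E_{a\sim\nu}\,\chi_a(u).
$$

**Definition 3 (Noisy parity stream)** Let $\epsilon\in[0,1]$. Under the law $\mathbb P_\epsilon$, we first draw $a\sim\nu$. Given $a$, the examples are i.i.d., with $x_t$ uniform and $\mathbb E[y_t\mid x_t,a]=\epsilon\chi_a(x_t)$.

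Let $\Gamma$ be the supremum of

$$
\mathbb E_\epsilon\big[h(v_n,x)\chi_a(x)\big]
$$

over all $0\le n\le T$, all deterministic learners with $M$ bits, and all functions $h$ with values in $[-1,1]$. Here $x$ is a fresh uniform instance. By conditioning on the seed, the same bound $\Gamma$ applies to randomized learners.

**Theorem 5** *Let $Q\ge\max\{4,T\}$ and $D\ge36\log_2Q$. Suppose that $|\Lambda(u)|>Q^{-7}$ for at most a $2^{-D}$ fraction of all $u\in\mathbb F_2^d$. Let $1\le k\le r$ be integers with $r\ge2M/D$, and put $N=(er/k)^k$. Assume one of the following:*

*(i) $D=d$ and $N\le Q$;*

*(ii) $(2T)^k\le Q$.*

*Then*

$$
\Gamma\le\frac2Q+T\epsilon^k\sqrt{2N}.
$$

The proof expands the likelihood ratio of the stream into terms indexed by sets of rounds. A term of degree $k$ has size $\epsilon^k$. We delete terms as the stream passes, and measure the cost of each deletion through the memory state at that moment. Terms that the state has forgotten average out. The state can retain at most $N$ terms of degree $k$, as if it had stored $r$ examples. Since these terms are nearly orthogonal, they contribute $\epsilon^k\sqrt N$ rather than $\epsilon^kN$. This square root gives the exponent $2$ in $1/\epsilon^2$.

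### 4.2 A memory–sample tradeoff

**Corollary 1** *Let $\nu$ be uniform, let $0<2\epsilon\le\theta\le1/2$, and suppose that $k=\lfloor d/(72\log_2(1/\epsilon))\rfloor\ge1$. If a learner with $M$ bits recovers $a$ from its final state with probability at least $1/2$, then*

$$
M>\frac{dk\theta^2}{12\epsilon^2}\qquad\text{or}\qquad T>\frac{\theta^{-k}}8.
$$

Taking $\theta=1/2$ gives the tradeoff stated in Sect. 1.2. For fixed $\eta\in(0,1)$ and sufficiently small $\epsilon$, we may instead take $\theta=\epsilon^\eta$. Then the learner needs $\Omega\big(d^2/(\epsilon^{2-2\eta}\log(1/\epsilon))\big)$ bits or $2^{\Omega(\eta d)}$ samples. The conjecture of Garg et al. (2021) asks for $\Omega(d^2/\epsilon^2)$ bits or $2^{\Omega(d)}$ samples. We obtain its exponent of $\epsilon$, but not its exact form.

## 5 Conclusion and discussion

For large kernel collections, converting a memory budget into an example budget loses almost nothing in the worst case. This holds against all randomized learners and on i.i.d. data. The dimension and the logarithm of the number of kernels enter the regret through the ratio $d\ln K/M$.

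Several questions remain. A factor $\sqrt{\ln(eB)}$ separates our bounds, and for polynomially many kernels we lose a small power of $B$ or $T$. Theorems 1 and 2 use anisotropic kernels, so they do not address the choice of a single Gaussian width. We also have not determined the dependence on large competitor norms when the labels stay bounded.

## Appendix

### Preliminaries

In Theorems 1–3 we may assume

$$
M\le4Bd.\tag{4}
$$

Indeed, if $B<T$, then $M<(B+1)(d+1)\le4Bd$. If $B=T$, any learner can be simulated by one that stores the entire stream in $T(d+1)$ bits.

Let $\operatorname{clip}$ be the projection onto $[-1,1]$. Both the hinge loss and the absolute loss satisfy

$$
\ell(p,y)\ge1-y\operatorname{clip}(p),\quad\text{with equality if }|p|\le1.\tag{5}
$$

**Lemma 1** *Let $0<\beta\le1$. Suppose that for every $a$ in the support of $\nu$, the function $\beta\chi_a$ lies in the unit ball of some candidate RKHS. For either loss and every learner with $M$ bits, some i.i.d. distribution gives $\mathbb E[\mathrm{Reg}]\ge\epsilon T(\beta-\Gamma)$.*

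**Proof** Under $\mathbb P_\epsilon$, the competitor $\beta\chi_a$ has expected loss $1-\epsilon\beta$ per round. The instance $x_t$ is independent of $(v_{t-1},a)$. By (5), the learner's expected loss is therefore at least

$$
1-\epsilon\,\mathbb E_\epsilon\big[\operatorname{clip}(h_t(v_{t-1},x_t))\chi_a(x_t)\big]\ge1-\epsilon\Gamma.
$$

Sum over $t$, and fix a value of $a$ for which the conditional expected regret is at least its average. Given this value, the examples are i.i.d. □

### Proof of Theorem 1

Take $C=4000$. Draw $a_1,\dots,a_K$ independently and uniformly, and let $\nu$ be uniform on this list. For $u\ne0$, Hoeffding's inequality bounds the probability of $|\Lambda(u)|>2\sqrt{d/K}$ by $2e^{-2d}$. Since $2^{d+1}e^{-2d}<1$, we can fix a list with

$$
|\Lambda(u)|\le2\sqrt{d/K}\le K^{-1/4}\qquad\text{for all }u\ne0.
$$

On $\mathcal X$ we have $\kappa_a(x,x')=\chi_a(x)\chi_a(x')$, so Lemma 1 applies with $\beta=1$.

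Set

$$
Q=K^{1/36},\quad D=d,\quad L=\ln(e\rho),\quad k=\Big\lfloor\frac{\ln K}{500L}\Big\rfloor,\quad r=\lceil8\rho\ln K\rceil.
$$

Then $Q\ge\max\{8,T\}$, $D\ge36\log_2Q$ and $K^{-1/4}\le Q^{-7}$. Since $\rho\le T$, we have $L\le\ln(8T)\le4\ln T$. Hence $k\ge1$ and $k\ge\ln K/(1000L)$. Also $k\le r\le9\rho\ln K$, and $r\ge8B\ge2M/d$ by (4).

It follows that $er/k\le9000e\rho L$, and so

$$
\ln N\le\frac{\ln K}{500L}\big(\ln9000+L+\ln L\big)\le\frac{12\ln K}{500}\le\ln Q.
$$

Thus case (i) of Theorem 5 applies. Choose

$$
\epsilon=(8T)^{-1/k}\sqrt{k/(er)}.
$$

Then $\Gamma\le1/4+\sqrt2/8<1/2$. Moreover,

$$
(8T)^{-1/k}\ge\exp(-4000L\ln T/\ln K)=(e\rho)^{-\eta}.
$$

Lemma 1 now gives

$$
\mathbb E[\mathrm{Reg}]\ge\frac{\epsilon T}2\ge\frac{T\,(e\rho)^{-\eta}}{2\sqrt{9000e\rho L}}.
$$

Since $\eta\le1$, this is the first claim. Under the conditions of (3), we have $\rho=B/\ln K\le B$ and $\eta\le1/\ln(eB)$. Hence $\rho^{-\eta}\ge1/e$, which proves (3). □

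### Proof of Theorem 2

Set $k=\lceil4/\eta\rceil$ and $s=\lceil28k/\eta\rceil$. Let $\nu$ be the law of the sum in $\mathbb F_2^d$ of $s$ independent uniform coordinate vectors. Writing $|u|$ for the Hamming weight, we have

$$
\Lambda(u)=(1-2|u|/d)^s.
$$

Put $b_\pm=(1\pm e^{-1})/2$, and note that both numbers exceed $1/4$. For $|I|=s$,

$$
\kappa_I(x,x')=\prod_{j\in I}\big(b_++b_-(-1)^{x_j+x'_j}\big)=\sum_{\operatorname{supp}(a)\subseteq I}w_a\,\chi_a(x)\chi_a(x'),
$$

where every $w_a\ge4^{-s}$. So $\chi_a$ has norm at most $2^s$ whenever $\operatorname{supp}(a)\subseteq I$. For large $T$ we have $d\ge s$, and Lemma 1 applies with $\beta=2^{-s}$.

Set

$$
Q=(2T)^k,\qquad\theta=Q^{-7/s}\ge(2T)^{-\eta/4},\qquad D=\theta^2d/2\ge T^{\eta/2}/4.
$$

For large $T$ we have $D\ge36\log_2Q$ and $Q\ge2^{s+3}$. For uniform $u$, Hoeffding's inequality gives

$$
\mathbb P\big(|\Lambda(u)|>Q^{-7}\big)=\mathbb P\big(\big|1-2|u|/d\big|>\theta\big)\le2e^{-D}\le2^{-D}.
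$$

Let $r=\lceil16kB/\theta^2\rceil$. Then $k\le r\le17kB/\theta^2$, and $r\ge2M/D$ by (4). Choose

$$
\epsilon=(2^{s+3}T)^{-1/k}\sqrt{k/(er)}.
$$

Case (ii) of Theorem 5 gives $\Gamma\le2^{-s-2}+\sqrt2\,2^{-s-3}\le\beta/2$. By Lemma 1,

$$
\mathbb E[\mathrm{Reg}]\ge2^{-s-1}\epsilon T\ge c_\eta\,T^{1-\eta/2}/\sqrt B,
$$

where $c_\eta>0$ depends only on $\eta$. This is at least $T^{1-\eta}/\sqrt B$ for large $T$. □

### Proof of Theorem 3

The Gram matrix of $\kappa$ on $\mathcal X$ is the $d$-th tensor power of the $2\times2$ matrix with diagonal entries $1$ and off-diagonal entries $1/(2d)$. Its smallest eigenvalue is $(1-1/(2d))^d\ge1/2$. Hence $\|f\|_{\mathcal H}^2\le2\sum_xf(x)^2$ for every $f:\mathcal X\to\mathbb R$.

Let $n=10B\le2^{d/2}$ and $\delta=1/\sqrt{2n}$. The functions $\delta\mathbf 1_Z$, with $Z\subseteq\mathcal X$ and $|Z|=n$, lie in the unit ball. Any two of them are at distance $\delta$ in the supremum norm. By (4), their number satisfies

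$$
\binom{2^d}n\ge(2^d/n)^n\ge2^{5Bd}>T2^M.
$$

There are at most $T2^M$ functions $\operatorname{clip}(h_t(v,\cdot))$. Each is at distance less than $\delta/2$ from at most one $\delta\mathbf 1_Z$. So some $f=\delta\mathbf 1_Z$ is at distance at least $\delta/2$ from all of them.

At round $t$, choose $x_t$ with $|f(x_t)-\operatorname{clip}(h_t(v_{t-1},x_t))|\ge\delta/2$, and let $y_t$ be the sign of this difference. The learner is deterministic, so this sequence can be fixed in advance. By (5), its regret is at least $T\delta/2=T/\sqrt{80B}$. □

### Proof of Theorem 4

The list occupies at most $B(d+1)\le M$ bits, and its length is determined by $t$.

The function $z\mapsto\cosh\sqrt z$ is convex on $[0,\infty)$. For Hilbert space vectors $p,q$ of given norms, the sum $\cosh\|p+q\|+\cosh\|p-q\|$ is therefore largest when they are collinear. This gives

$$
\tfrac12\big(\cosh\|p+q\|+\cosh\|p-q\|\big)\le\cosh\|p\|\cosh\|q\|.
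$$

Using also the concavity of the logarithm, we obtain for either value of $\sigma_t$

$$
\sigma_t\hat y_t+\Psi^{\sigma_t}=\frac{\Psi^++\Psi^-}2\le\Psi(\mathcal B)+\frac{\ln\cosh\lambda}\lambda\le\Psi(\mathcal B)+\frac\lambda2.
$$

Fix $f$ in the unit ball of some $\mathcal H_i$, and consider one block between restarts. The initial potential is $\ln(2K)/\lambda$. The final potential is at least $\|\sum_t\sigma_t\kappa_i(x_t,\cdot)\|_{\mathcal H_i}\ge-\sum_t\sigma_tf(x_t)$. Summing over the block yields

$$
\sum_t\sigma_t\big(\hat y_t-f(x_t)\big)\le\frac{\ln(2K)}\lambda+\frac{\lambda B}2=\sqrt{2B\ln(2K)}.
$$

The conditional mean of $\sigma_t$ is $g_t$. By convexity of the loss, the expectation of the left side bounds the expected regret against $f$ on the block. There are at most $2T/B$ blocks, which proves the bound.

Finally, $\ln\cosh$ is $1$-Lipschitz, so $|\Psi^+-\Psi^-|\le2$ and $|\hat y_t|\le1$. For the hinge and absolute losses we can therefore take $g_t=\sigma_t=-y_t$. □

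### Proof of Theorem 5

Fix a deterministic learner. Under $\mathbb P_0$ the examples are uniform and independent of $a$. On the first $n$ rounds, the density of $\mathbb P_\epsilon$ with respect to $\mathbb P_0$ is $\prod_{t\le n}(1+\epsilon y_t\chi_a(x_t))$.

For a set $S$ of rounds and a family $\mathcal F$ of such sets, write

$$
x_S=\bigoplus_{t\in S}x_t,\qquad y_S=\prod_{t\in S}y_t,\qquad\Phi(\mathcal F)=\sum_{S\in\mathcal F}\epsilon^{|S|}y_S\,\chi_a(x_S).
$$

Call $u$ *exceptional* if $|\Lambda(u)|>Q^{-7}$. If $u_i\oplus u_j$ is not exceptional for any $i\ne j$, then expanding the square gives

$$
\mathbb E_a\Big(\sum_jc_j\chi_a(u_j)\Big)^2\le\sum_jc_j^2+Q^{-7}\Big(\sum_j|c_j|\Big)^2.\tag{6}
$$

A *pruning* is a sequence of families $\mathcal S_t$, each determined by the first $t$ examples, such that $\mathcal S_0=\{\emptyset\}$, $|\mathcal S_t|\le Q$ and

$$
\mathcal S_t\subseteq\mathcal C_t:=\mathcal S_{t-1}\cup\{S\cup\{t\}:S\in\mathcal S_{t-1}\}.
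$$

Its cost at round $t$ is

$$
\Delta_t=\mathbb E_0\Big|\mathbb E_0\big[\Phi(\mathcal C_t\setminus\mathcal S_t)\,\big|\,v_t,a\big]\Big|.
$$

**Lemma 2** *For every pruning, every $n\le T$ and every $h$ with values in $[-1,1]$,*

$$
\mathbb E_\epsilon[h(v_n,x)\chi_a(x)]\le\sqrt2\,Q^{-5/2}+\sum_{t=1}^n\Delta_t.
$$

**Proof** Let $\varphi(v,a)=\mathbb E_x[h(v,x)\chi_a(x)]$ and $\Pi_t=\prod_{t<j\le n}(1+\epsilon y_j\chi_a(x_j))$. The left side equals $\mathbb E_0[\varphi(v_n,a)\Pi_0]$. Since $\Phi(\mathcal S_{t-1})(1+\epsilon y_t\chi_a(x_t))=\Phi(\mathcal C_t)$, telescoping gives

$$
\Pi_0=\Phi(\mathcal S_n)+\sum_{t=1}^n\Phi(\mathcal C_t\setminus\mathcal S_t)\,\Pi_t.
$$

Consider the $\mathbb P_0$-expectation of $\varphi(v_n,a)\Pi_t$ given $a$ and the first $t$ examples. It depends only on $(v_t,a)$, because the learner's later states depend on those examples only through $v_t$. It lies in $[-1,1]$, because $|\varphi|\le1$ and $\Pi_t$ is a probability density for the later examples. So the $t$-th summand contributes at most $\Delta_t$.

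It remains to bound the contribution of $\Phi(\mathcal S_n)$. For each fixed $v$,

$$
\mathbb E_a\varphi(v,a)^2=\mathbb E_{x,x'}\big[h(v,x)h(v,x')\Lambda(x\oplus x')\big]\le Q^{-7}+2^{-D}\le2Q^{-7}.
$$

Under $\mathbb P_0$, the state $v_n$ is independent of $a$. Since $|\Phi(\mathcal S_n)|\le Q$, the contribution is at most $Q\sqrt{2Q^{-7}}$. □

In each of the two cases we will construct a pruning with

$$
\Delta_t\le3Q^{-5/2}+\epsilon^k\sqrt{2N}.\tag{7}
$$

The theorem then follows from Lemma 2, since $T\le Q$ and $\sqrt2Q^{-5/2}+3Q^{-3/2}\le2/Q$ for $Q\ge4$. We use throughout the standard bound $\sum_{j\le k}\binom rj\le N$.

**Case (i).** Here $D=d$, so $0$ is the only exceptional vector.

*Step 1: the pruning.* We maintain three properties: $|\mathcal S_t|\le N$, every member of $\mathcal S_t$ has size less than $k$, and $S\mapsto x_S$ is injective on $\mathcal S_t$. They hold at $t=0$.

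Suppose that $\mathcal S_{t-1}$ has been defined. For each state $v$ with $\mathbb P_0(v_t=v)>0$, let

$$
\mu_{t,v}(u)=\mathbb E_0\big[\#\{S\in\mathcal C_t:x_S=u\}\,\big|\,v_t=v\big],\qquad L_{t,v}=\{u:\mu_{t,v}(u)\ge Q^{-6}\}.
$$

For other states let $L_{t,v}$ be empty. These lists are not random. Since $\sum_u\mu_{t,v}(u)\le2Q$, each list has at most $2Q^7$ elements.

Define the remembered sets, and the rounds that distinguish them, by

$$
\mathcal R_t=\{S\in\mathcal C_t:x_S\in L_{t,v_t}\},\qquad J_t=\{\max(S\triangle S'):S,S'\in\mathcal R_t,\ S\ne S'\}.
$$

Call round $t$ *regular* if $S\mapsto x_S$ is injective on $\mathcal C_t$ and $|J_t|\le r$. Put

$$
\mathcal S_t=\begin{cases}\{S\in\mathcal R_t:|S|<k\}&\text{if round }t\text{ is regular},\\ \text{the empty family}&\text{otherwise.}\end{cases}
$$

Distinct members of $\mathcal R_t$ differ on $J_t$, and each has at most $k$ elements. Hence $|\mathcal R_t|\le N$ in a regular round, and the three properties are preserved.

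*Step 2: irregular rounds are rare.* The map $S\mapsto x_S$ is injective on $\mathcal S_{t-1}$. It can fail to be injective on $\mathcal C_t$ only if $x_t=x_S\oplus x_{S'}$ for some $S,S'\in\mathcal S_{t-1}$. This has probability at most $Q^22^{-d}\le Q^{-18}$.

Next let $j=\max(S\triangle S')$ for distinct $S,S'\in\mathcal R_t$. The two sets agree after round $j$, and exactly one of them contains $j$. Therefore

$$
x_j=x_S\oplus x_{S'}\oplus x_{S\cap[j-1]}\oplus x_{S'\cap[j-1]}.
$$

By the definition of a pruning, both $S\cap[j-1]$ and $S'\cap[j-1]$ belong to $\mathcal S_{j-1}$. Thus $x_j\in Z_{j,v_t}$, where

$$
Z_{j,v}=\{u\oplus u'\oplus x_A\oplus x_{A'}:\ u,u'\in L_{t,v},\ A,A'\in\mathcal S_{j-1}\}.
$$

For each fixed $v$, the set $Z_{j,v}$ is determined by the examples before round $j$ and has at most $4Q^{16}$ elements. Given those examples, $x_j$ lies in it with probability at most $4Q^{16}2^{-d}$. A union bound over $v$ and over choices of $r+1$ rounds gives

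$$
\mathbb P_0(|J_t|>r)\le2^M\big(4TQ^{16}2^{-d}\big)^{r+1}\le2^{M-d(r+1)/2}\le2^{-d/2}\le Q^{-18}.
$$

Here we used $4TQ^{16}\le Q^{18}\le2^{d/2}$ and $r\ge2M/d$. So round $t$ is irregular with probability at most $2Q^{-18}$.

*Step 3: the cost.* We split the deleted family into three parts.

The first part is $\mathcal C_t\setminus\mathcal R_t$. Since $a$ is independent of the stream under $\mathbb P_0$,

$$
\mathbb E_0[\Phi(\mathcal C_t\setminus\mathcal R_t)\mid v_t=v,a]=\sum_{u\notin L_{t,v}}c_u\chi_a(u),
$$

where the coefficients do not depend on $a$ and satisfy $|c_u|\le\mu_{t,v}(u)<Q^{-6}$. By (6), the mean square over $a$ is at most $2Q\cdot Q^{-6}+Q^{-7}(2Q)^2=6Q^{-5}$. This part costs at most $\sqrt6\,Q^{-5/2}$.

The second part consists of the sets of size $k$ in $\mathcal R_t$, in a regular round. There are at most $N$ of them, and their sums $x_S$ are distinct. For each fixed stream, (6) bounds the mean square of their contribution by $\epsilon^{2k}(N+Q^{-7}N^2)\le2N\epsilon^{2k}$. By Jensen's inequality, this part costs at most $\epsilon^k\sqrt{2N}$.

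The third part is $\mathcal R_t$, in an irregular round. By Step 2 it costs at most $2Q\cdot2Q^{-18}$.

Adding the three bounds proves (7).

**Case (ii).** Let $\mathcal S_t$ consist of all subsets of $[t]$ of size less than $k$. The deleted family $\mathcal D_t=\mathcal C_t\setminus\mathcal S_t$ consists of the sets of size $k$ with maximum $t$. Both families have at most $(T+1)^k\le Q$ members.

*Step 1: two streams.* Draw $v_t$ under $\mathbb P_0$. Then draw two streams $(x_j,y_j)_{j\le t}$ and $(x'_j,y'_j)_{j\le t}$ independently from the conditional law given $v_t$. Denote their joint law by $\mathbb P^*$. Each stream is marginally uniform. By the Cauchy–Schwarz inequality,

$$
\Delta_t^2\le\epsilon^{2k}\,\mathbb E^*[G],\qquad G=\sum_{S,S'\in\mathcal D_t}y_S\,y'_{S'}\,\Lambda(x_S\oplus x'_{S'}).\tag{8}
$$

Let $\mathbb P^\otimes$ be the law of two independent uniform streams. The density of $\mathbb P^*$ with respect to $\mathbb P^\otimes$ is $1/\mathbb P_0(v_t=v)$ when both streams lead to the state $v$, and is zero when they lead to different states. Its second moment is the number of reachable states. Hence every event $E$ satisfies

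$$
\mathbb P^*(E)\le\sqrt{2^M\,\mathbb P^\otimes(E)}.\tag{9}
$$

*Step 2: two rare events.* Call $(S,S')\in\mathcal D_t^2$ a *match* if $x_S\oplus x'_{S'}$ is exceptional. Let $E_1$ be the event that the vectors $(\mathbf 1_S,\mathbf 1_{S'})\in\mathbb F_2^{2t}$ of the matches span a space of dimension greater than $r$.

Under $\mathbb P^\otimes$, any fixed linearly independent vectors of this kind give independent uniform sums $x_S\oplus x'_{S'}$. Therefore

$$
\mathbb P^\otimes(E_1)\le(Q^22^{-D})^{r+1}\le2^{-D(r+1)/2}.
$$

By (9) and $r\ge2M/D$, we get $\mathbb P^*(E_1)\le2^{-D/4}\le Q^{-9}$.

Let $E_2$ be the event that $x_S\oplus x_{S'}$ or $x'_S\oplus x'_{S'}$ is exceptional for some distinct $S,S'\in\mathcal D_t$. Each stream is marginally uniform, so $\mathbb P^*(E_2)\le2Q^22^{-D}\le Q^{-9}$.

*Step 3: the cost.* Suppose that neither event occurs. Let $\mathcal U$ and $\mathcal U'$ be the families of first and second components of matches. The indicator vectors of $\mathcal U$ lie in a linear space of dimension at most $r$. Such a space projects injectively onto some set of at most $r$ coordinates, so it has at most $N$ vectors of weight $k$. Thus $|\mathcal U|\le N$, and likewise $|\mathcal U'|\le N$.

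The pairs outside $\mathcal U\times\mathcal U'$ are not matches, and together they contribute at most $Q^{-5}$ to $G$. The remaining pairs contribute

$$
\mathbb E_a\Big[\sum_{S\in\mathcal U}y_S\chi_a(x_S)\cdot\sum_{S'\in\mathcal U'}y'_{S'}\chi_a(x'_{S'})\Big]\le N+Q^{-5}.
$$

This follows from the Cauchy–Schwarz inequality and (6), which applies because $E_2$ does not occur.

Since $|G|\le Q^2$ always, we conclude that

$$
\mathbb E^*[G]\le N+2Q^{-5}+2Q^{-7}\le2N.
$$

With (8), this proves (7) and completes the proof. □

### Proof of Corollary 1

Suppose that both inequalities fail. For uniform $\nu$, we have $\Lambda(u)=0$ for all $u\ne0$. Set

$$
Q=2^{d/36},\qquad D=d,\qquad r=\lfloor k\theta^2/(e\epsilon^2)\rfloor.
$$

Since $\theta\ge2\epsilon$, we have $r\ge k$ and $r\ge k\theta^2/(6\epsilon^2)\ge2M/d$. Moreover, $Q\ge\epsilon^{-2k}\ge\max\{16,T\}$ and $N\le(\theta/\epsilon)^{2k}\le Q$. Case (i) of Theorem 5 gives

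$$
\Gamma\le\frac18+\sqrt2\,T\theta^k\le\frac{1+\sqrt2}8<\frac12.
$$

Let $\hat a(v)$ be the learner's output, and take $h(v,\cdot)=\chi_{\hat a(v)}$. By orthogonality of the characters, the correlation of $h$ equals $\mathbb P_\epsilon(\hat a(v_T)=a)$. The success probability is therefore less than $1/2$, a contradiction. □

## References

Dekel, O., Shalev-Shwartz, S., & Singer, Y. (2008). The Forgetron: A kernel-based perceptron on a budget. *SIAM Journal on Computing, 37*(5), 1342–1372.

Forbes, M. A., & Kelley, Z. (2018). Pseudorandom generators for read-once branching programs, in any order. In *FOCS*.

Garg, S., Kothari, P. K., Liu, P., & Raz, R. (2021). Memory-sample lower bounds for learning parity with noise. In *APPROX/RANDOM*.

Garg, S., Raz, R., & Tal, A. (2018). Extractor-based time-space lower bounds for learning. In *STOC*.

Hopkins, S. B. (2018). *Statistical inference and the sum of squares method*. PhD thesis, Cornell University.

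Kol, G., Raz, R., & Tal, A. (2017). Time-space hardness of learning sparse parities. In *STOC*.

Li, J., & Liao, S. (2022). Worst-case regret analysis of computationally budgeted online kernel selection. *Machine Learning, 111*, 937–976.

Li, J., & Liao, S. (2024). Learnability in online kernel selection with memory constraint via data-dependent regret analysis. arXiv:2407.00916.

Lu, J., Hoi, S. C. H., Wang, J., Zhao, P., & Liu, Z. (2016). Large scale online kernel learning. *Journal of Machine Learning Research, 17*(47), 1–43.

Nguyen, T. D., Le, T., Bui, H., & Phung, D. (2017). Large-scale online kernel learning with random feature reparameterization. In *IJCAI*.

Peng, B., & Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. In *FOCS*. arXiv:2303.01673.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability, 22*(4), 1679–1706.

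Rahimi, A., & Recht, B. (2007). Random features for large-scale kernel machines. In *NIPS*.

Rakhlin, A., Shamir, O., & Sridharan, K. (2012). Relax and randomize: From value to algorithms. In *NIPS*.

Raz, R. (2016). Fast learning requires good memory: A time-space lower bound for parity learning. In *FOCS*.

Srinivas, V., Woodruff, D. P., Xu, Z., & Zhou, S. (2022). Memory bounds for the experts problem. In *STOC*.

Zhang, L., Yi, J., Jin, R., Lin, M., & He, X. (2013). Online kernel learning with a near optimal sparsity bound. In *ICML*.
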